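# Beyond the Best Fixed Arm: Perturbations that Forget in Adversarial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tewari showed that follow the perturbed leader (FTPL) has sublinear bandit regret with perturbations of bounded support, although arms that fall too far behind are then never sampled and their gains are overestimated. This paper asks whether that bias lets FTPL forget the past and follow a best arm that changes. With exact importance weights it does not: an adaptive adversary forces linear regret with one change. With capped geometric resampling it does, for every bounded density of bounded support. For $N$ arms, $T$ rounds and a comparator with $S\ge2$ segments, one such density gives regret $O\big(\sqrt{SNT\log(eT/(SN))}\big)$. We prove that no algorithm does better against adaptive adversaries. Against oblivious adversaries, adding randomly timed trials of the arms reduces the regret to $O(\sqrt{SNT})$. These results determine the minimax switching regret up to constants in both models, closing the logarithmic gap left by EXP3.S.

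Keywords: online learning, switching regret, multi-armed bandits, follow the perturbed leader, bounded support

## 1 Introduction

Follow the perturbed leader (FTPL), due to Hannan (1957) and Kalai and Vempala (2005), adds noise to the cumulative gains and plays the action that comes out on top. In the adversarial multi-armed bandit problem (Auer et al., 2002), the gains are replaced by importance weighted estimates. These are usually computed by the geometric resampling procedure of Neu and Bartók (2013), with a cap on the number of samples.

Work on the choice of noise has favored heavy tails. Abernethy et al. (2015) required a bounded hazard rate. Honda et al. (2023) and Lee et al. (2024) reached the optimal $O(\sqrt{NT})$ regret with polynomial tails. Li and Tewari (2018) went in the other direction and showed that even bounded support gives sublinear regret. There a trailing arm can have probability zero, and its estimate is then biased upward. Their analysis needs only that this bias has a harmless sign.

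All these results compare the learner with one fixed arm. A harder benchmark is a sequence of arms made of $S$ constant segments (Herbster and Warmuth, 1998). With full information, FTPL is unsuited to it, because an arm that has been bad for a long time must be good for as long before it leads. The bias changes this, since an arm that is not sampled cannot fall further behind. Does bounded support make FTPL track a changing best arm, with no restarts or mixing? If so, how does it compare with algorithms designed for that task?

To our knowledge, the best existing upper bound for known $S$ is $O\big(\sqrt{SNT\log(NT/S)}\big)$, attained by EXP3.S and its variants (Auer et al., 2002; Audibert and Bubeck, 2010). The best lower bound is $\Omega(\sqrt{SNT})$. Recent work concerns unknown $S$, or several values of $S$ at once, and disregards logarithms. Marinov and Zimmert (2021) rule out optimal adaptation against adaptive adversaries, while Qian and Wei (2026) and Zhang (2026) study what obliviousness permits.

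We answer the two questions and close the gap. First, every bounded density of bounded support makes FTPL track (Corollary 3.2). The resampling cap, originally a computational device, is essential (Proposition 2.2). A truncated, tempered Pareto density gives regret $O\big(\sqrt{SNT\log(eT/(SN))}\big)$ against adaptive adversaries (Theorem 3.5).

Second, this rate is optimal among all algorithms (Theorem 4.2). Already with two arms and one change, an adaptive adversary forces regret of order $\sqrt{T\log T}$.

Finally, the logarithm disappears when the adversary is oblivious. We let arms undergo trials at random times and raise the estimate of any arm that passes. The resulting algorithm has regret $O(\sqrt{SNT})$ (Theorem 5.2).

Several ingredients have precedents. Neu (2015), following Allenberg et al. (2006), used truncated perturbations and bounded estimates to keep all arms near the leader, in order to prove small-loss bounds. Audibert and Bubeck (2010) used optimistic estimates for tracking. The rank argument in Theorem 3.4 comes from Honda et al. (2023) and Lee et al. (2024). Randomly timed tests appear in Auer et al. (2019) and Wei and Luo (2021). The closest precedent for our trials is Zhang (2026), whose auxiliary routines test individual arms against a main distribution.

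## 2 Follow the Perturbed Leader Algorithm for Switching Bandits

In round $t=1,\dots,T$, the adversary fixes $g_t\in[-1,0]^N$. The learner then draws an arm $i_t$ and observes only $g_{t,i_t}$. An *oblivious* adversary fixes all the vectors in advance. An *adaptive* adversary chooses $g_t$ as a function of $i_1,\dots,i_{t-1}$. The switching regret is
$$
\mathrm{Regret}_{T,S}:=\max_{k_1,\dots,k_T}\ \mathbb E\sum_{t=1}^T\big(g_{t,k_t}-g_{t,i_t}\big),
$$
where the maximum runs over deterministic sequences with at most $S$ constant segments. For oblivious adversaries this is the usual expected regret. For adaptive adversaries it is the pseudo-regret, since the maximum is outside the expectation.

Throughout, $N\ge2$, $T\ge SN$, and the learner knows $S$ and $T$. We write
$$
\Lambda=\log\frac{eT}{SN},\qquad M=\Big\lceil\sqrt{NT/S}\,\Big\rceil .
$$
Thus $M\ge N$, $SM\le2\sqrt{SNT}$ and $NT/M\le\sqrt{SNT}$.

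### 2.1 The Algorithmic Template

Let $f$ be a bounded density on $[0,B]$ with distribution function $F$. A *perturbation* is a vector $Z$ of $N$ independent draws from $f$. We study the algorithm described in Section 2.3 of Li and Tewari (2018).

> **Framework 1: FTPL with capped geometric resampling.** Fix $\eta>0$ and set $\hat G_0=0$. In round $t$:
>
> 1. **Sampling.** Draw a perturbation $Z$ and play $i_t=\arg\max_i(\hat G_{t-1,i}+\eta Z_i)$.
> 2. **Resampling.** Draw fresh perturbations until $i_t$ is the maximizer again, stopping after at most $M$ draws. Let $K_t$ be the number of draws.
> 3. **Update.** Set $\hat g_t=K_t\,g_{t,i_t}\mathbf e_{i_t}$ and $\hat G_t=\hat G_{t-1}+\hat g_t$.

The potential $\tilde\Phi(G)=\mathbb E\max_i(G_i+\eta Z_i)$ is convex and differentiable, and $p(G)=\nabla\tilde\Phi(G)$ is the law of the arm played in state $G$. With $\tilde G_{-i}=\max_{j\ne i}(G_j+\eta Z_j)$, we have (Li and Tewari, 2018, Section 2.2)
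$$
\nabla^2_{ii}\tilde\Phi(G)=\frac1\eta\,\mathbb E f\Big(\frac{\tilde G_{-i}-G_i}{\eta}\Big).\tag{1}
$$
The Bregman divergence $D$ of $\tilde\Phi$ satisfies, for $s\ge0$,
$$
D(G-s\mathbf e_i,G)=\int_0^s\big(p_i(G)-p_i(G-v\mathbf e_i)\big)\,dv=\int_0^s\!\!\int_0^v\nabla^2_{ii}\tilde\Phi(G-r\mathbf e_i)\,dr\,dv.\tag{2}
$$
Given that arm $i$ is played, the count $K$ is a geometric variable capped at $M$. Hence
$$
\mathbb EK=\frac{1-(1-p_i)^M}{p_i},\qquad \mathbb EK^2\le\min\Big\{\frac2{p_i^2},\frac M{p_i}\Big\}.\tag{3}
$$

Let $\hat g$ be the estimate produced in state $G$ with gain vector $g$. Define the *divergence penalty* $d$ and the *deficit* $V_k$ of arm $k$ by
$$
d:=\sup_{G,g}\mathbb E\,D(G+\hat g,G),\qquad V_k(G):=\tilde\Phi(G)-G_k\ge0 .
$$
The next lemma is the standard regret decomposition, written for one round.

**Lemma 2.1 (Regret in One Round).** *For all $G$, $g$ and $k$,*
$$
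g_k-\langle p(G),g\rangle\le V_k(G)-\mathbb E\,V_k(G+\hat g)+d+\frac NM .
$$

*Proof.* By (3), $\mathbb E\hat g_i=g_i(1-(1-p_i)^M)$, and this also holds when $p_i=0$. Hence $\mathbb E\hat g_k\ge g_k$. Since $p_i(1-p_i)^M\le1/M$, we also have $\mathbb E\langle p,\hat g\rangle\le\langle p,g\rangle+N/M$. Now take expectations in
$$
V_k(G+\hat g)-V_k(G)=\langle p,\hat g\rangle-\hat g_k+D(G+\hat g,G).\qquad\square
$$

### 2.2 The Role of the Cap

Li and Tewari analyze the idealized algorithm that uses $1/p_{t,i_t}$ in place of $K_t$, and charge the cap as an error term. For switching regret the idealized algorithm fails, whatever its potential. An arm near the edge of the support has a tiny positive probability, and one pull there removes it for a constant fraction of the game.

**Proposition 2.2 (Exact Weights Do Not Track).** *Let $N=2$ and $T\ge22$. Let $\tilde\Phi$ be any differentiable convex function with gradient in the simplex, possibly depending on $T$. Suppose the learner samples from $p_t=\nabla\tilde\Phi(\hat G_{t-1})$ and uses $\hat g_t=(g_{t,i_t}/p_{t,i_t})\mathbf e_{i_t}$. Then some adaptive adversary forces $\mathrm{Regret}_{T,2}\ge\lfloor T/11\rfloor/8$.*

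The proof is in Appendix A.1.

## 3 Perturbations with Bounded Support

### 3.1 Bounded Support Implies Forgetting

With the cap in place, no arm can accumulate a large deficit.

**Theorem 3.1 (Switching Regret, Bounded Support).** *Against every adaptive adversary, Framework 1 satisfies*
$$
\mathrm{Regret}_{T,S}\le2S\eta B+Td+3\sqrt{SNT}.
$$

*Proof.* Call $\max_j\hat G_{t,j}-\hat G_{t,i}$ the lag of arm $i$. An arm can be played only when its lag is at most $\eta B$. The update raises that lag by at most $M$ and raises no other lag. By induction, every lag is always at most $\eta B+M$. Since $\tilde\Phi(G)\le\max_jG_j+\eta B$,
$$
0\le V_k(\hat G_t)\le2\eta B+M\qquad\text{for all }t\text{ and }k .
$$
Apply Lemma 2.1 conditionally on the past and sum over one segment of the comparator. The deficits telescope to at most $2\eta B+M$. Summing over the segments gives $S(2\eta B+M)+Td+NT/M$. $\square$

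**Corollary 3.2 (Every Bounded Density Tracks).** *Suppose $f\le L$ and $B=1$. With $\eta=L^{1/3}(NT/S)^{2/3}$, we have $\mathrm{Regret}_{T,S}\le6(LS)^{1/3}(NT)^{2/3}$.*

*Proof.* By (1) and (2), $D(G-s\mathbf e_i,G)\le\min\{p_is,\,Ls^2/(2\eta)\}$. By (3), an arm with $p_i>0$ contributes at most $\min\{p_i,L/(\eta p_i)\}\le\sqrt{L/\eta}$ to $d$. Theorem 3.1 gives the bound $3(LS)^{1/3}(NT)^{2/3}+3\sqrt{SNT}$. The first term dominates because $L\ge1$ and $S\le NT$. $\square$

For the uniform density, this extends the $O((NT)^{2/3})$ bound of Li and Tewari from one segment to $S$ segments.

### 3.2 Tempered Pareto Perturbation

Theorem 3.1 asks for a short support and a small divergence penalty at the same time. We use a density that decays polynomially up to $\sqrt N$ and exponentially afterwards:
$$
f(z)=\frac{c\,e^{-z/\sqrt N}}{(1+z)^3}\quad(0\le z\le B),\qquad B=\sqrt N\Big(2+\log\frac MN\Big).\tag{4}
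$$
Here $c$ is the normalizing constant. The following estimates are proved in Appendix A.2.

**Lemma 3.3 (Properties of the Perturbation).** *For the density (4) and $1\le\nu\le N$,*
$$
f(B)\le\frac1{M\sqrt N},\quad \mathbb E(Z_1-\sqrt N)_+\le\frac4{\sqrt N},\quad \mathbb E\max_{i\le N}Z_i\le5\sqrt N,\quad \mathbb E\frac1{1+\max_{i\le\nu}Z_i}\le\frac4{\sqrt\nu}.
$$

**Theorem 3.4 (Divergence Penalty Control).** *For the density (4) and any $\eta>0$, we have $d\le27\sqrt N/\eta$.*

*Proof.* Fix $G$ and $i$. Let $\nu_i=|\{j:G_j\ge G_i\}|$ be the rank of arm $i$, and put
$$
H(z)=\prod_{j\ne i}F\Big(z+\frac{G_i-G_j}{\eta}\Big).
$$
Then $p_i=\int_0^BfH$. Integrating (1) by parts gives
$$
\eta\nabla^2_{ii}\tilde\Phi(G)=\int_0^Bf\,dH\le f(B)+\int_0^B\Big(\frac3{1+z}+\frac1{\sqrt N}\Big)f(z)H(z)\,dz .
$$

Since $f$ is nonincreasing on $(0,\infty)$, the function $\log F$ is concave there. So $F(z-a)/F(z)$ is nondecreasing in $z>0$ for every $a\ge0$, and therefore $H/F^{\nu_i-1}$ is nondecreasing. Under the density $\nu_iF^{\nu_i-1}f$ of $\max_{j\le\nu_i}Z_j$, this ratio has nonpositive covariance with the decreasing function $1/(1+z)$. By Lemma 3.3,
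$$
\int_0^B\frac{f(z)H(z)}{1+z}\,dz\le\frac{4p_i}{\sqrt{\nu_i}},\qquad\text{and hence}\qquad \eta\nabla^2_{ii}\tilde\Phi(G)\le\frac{13p_i}{\sqrt{\nu_i}}+f(B).
$$

Lowering $G_i$ cannot increase $p_i$ or decrease $\nu_i$. The last bound therefore holds along the whole path in (2). We use the first bound on $\mathbb EK^2$ in (3) for the first term, and the second bound for the second term:
$$
\mathbb E\,D(G+\hat g,G)\le\frac1\eta\sum_{i=1}^N\Big(\frac{13}{\sqrt{\nu_i}}+\frac{Mf(B)}2\Big)\le\frac{26\sqrt N+\sqrt N/2}{\eta}.\qquad\square
$$

**Theorem 3.5 (Regret Bound for Adaptive Adversaries).** *Framework 1 with the density (4) and $\eta=\sqrt{T/(S\Lambda)}$ satisfies $\mathrm{Regret}_{T,S}\le36\sqrt{SNT\Lambda}$ against every adaptive adversary.*

*Proof.* We have $M/N\le2\sqrt{T/(SN)}$, so $B\le3\Lambda\sqrt N$. The three terms in Theorem 3.1 are then at most $6$, $27$ and $3$ times $\sqrt{SNT\Lambda}$. $\square$

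## 4 The Logarithm Is Necessary against Adaptive Adversaries

In Theorem 3.5 the logarithm enters through the width of the support. We now show that every algorithm must pay it.

In the construction, one arm may turn from bad to good at a hidden time. The adversary keeps track of the learner's evidence for this change, in the form of the Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966). It shrinks the gap as the evidence grows. Each doubling of the evidence then contributes equally to the regret.

**Lemma 4.1 (Cost of One Change).** *Let $m=N-1$ and $n\ge e^{10}m$. There is a randomized adaptive adversary for $n$ rounds, with a comparator of at most two segments drawn before play, against which every learner has expected regret at least $10^{-3}\sqrt{mn\log(n/m)}$.*

*Proof.* Define $A$ by $n=mA^2\log A$, and put $\ell=\log A$. Then $\ell\ge4$ and $\ell\ge\frac13\log(n/m)$.

*The adversary.* Arm $N$ always has gain $-1/2$. For each $j\le m$, start from $w_{0,j}=0$ and set in round $t$
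$$
u_{t,j}=w_{t-1,j}+\frac An,\qquad \Delta_{t,j}=\frac1{2(1+u_{t,j})},\qquad g_{t,j}=\frac{\epsilon_{t,j}-1}2 .
$$
Here $\epsilon_{t,j}\in\{-1,1\}$ is a fresh random sign. Under the hypothesis $\mathbb P_0$, its conditional mean is always $-\Delta_{t,j}$. The hypothesis $\mathbb P_{j,\theta}$ is the same, except that the sign of arm $j$ has conditional mean $+\Delta_{t,j}$ for $t\ge\theta$.

After the round, set $w_{t,j}=u_{t,j}$ if $i_t\ne j$. If $i_t=j$, set
$$
w_{t,j}=u_{t,j}\rho_t,\qquad \rho_t=\frac{1+\Delta_{t,j}\epsilon_{t,j}}{1-\Delta_{t,j}\epsilon_{t,j}} .
$$
With probability $1/2$ the adversary uses $\mathbb P_0$, and the comparator plays arm $N$. Otherwise $(j,\theta)$ is uniform on $[m]\times[n]$, and the comparator moves from arm $N$ to arm $j$ in round $\theta$.

*Change of measure.* The comparator has the largest conditional mean in every round. Under $\mathbb P_0$, playing $j\le m$ costs $\Delta_{t,j}/2$. Under $\mathbb P_{j,\theta}$, not playing $j$ in a round $t\ge\theta$ costs at least $\Delta_{t,j}/2$.

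Consider the learner's actions and observations up to and including the choice of $i_t$. Their likelihood ratio $d\mathbb P_{j,\theta}/d\mathbb P_0$ is the product of the $\rho_s$ with $\theta\le s<t$ and $i_s=j$. By the recursion, the sum of these ratios over $\theta\le t$ equals $nu_{t,j}/A$. So the expected regret is at least
$$
\frac14\sum_{j=1}^m\mathbb E_0\sum_{t=1}^nc_{t,j},\qquad c_{t,j}:=\Delta_{t,j}\Big(\mathbf 1\{i_t=j\}+\frac{u_{t,j}}{mA}\mathbf 1\{i_t\ne j\}\Big).\tag{5}
$$

*A potential for each arm.* Fix $j$ and drop it from the notation. Under $\mathbb P_0$, given the past and $i_t=j$, the ratio $\rho_t$ has mean $1$ and variance $4\Delta_t^2/(1-\Delta_t^2)\le\frac{16}3\Delta_t^2$. Thus $\mathbb E_0u_t\le A$ and $\mathbb E_0w_n=A$.

Let $\psi(w)=(1+w)\log(1+w)-w$. By Jensen's inequality,
$$
\mathbb E_0\psi(w_n)\ge\psi(A)\ge A(\ell-1).\tag{6}
$$
We bound the growth of $\psi$ in the two steps of a round.

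The step from $u_t$ to $w_t$ matters only when $i_t=j$. For a positive variable $y$ with mean $y_0$, the inequality $\log x\le x-1$ gives $\mathbb E[y\log(y/y_0)]\le\operatorname{Var}(y)/y_0$. Taking $y=1+u_t\rho_t$, the conditional expected increase of $\psi$ is at most $\frac{16}3(1+u_t)\Delta_t^2\le3c_t$.

The step from $w_{t-1}$ to $u_t$ increases $\psi$ by at most $\frac An\log(1+u_t)$. Note that $\log(1+4A)\le2\ell$. There are two cases.

- If $u_t\ge4A$, the increase is at most $u_t\ell/(2n)$, because $\log(1+u)/u$ is decreasing.
- If $u_t<4A$, then $\log(1+u_t)\le2\ell\min\{u_t,1\}\le8\ell u_t\Delta_t$. Since $A/n=1/(mA\ell)$, the increase is at most $8\Delta_tu_t/(mA)\le32c_t$, whether or not $i_t=j$.

Summing over the rounds and using (6),
$$
A(\ell-1)\le35\,\mathbb E_0\sum_{t=1}^nc_t+\frac{A\ell}2 .
$$
As $\ell\ge4$, this gives $\mathbb E_0\sum_tc_t\ge A\ell/140$. By (5), the regret is at least $mA\ell/560=\sqrt{mn\ell}/560$, which proves the claim. $\square$

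**Theorem 4.2 (Lower Bounds).** *There is an absolute constant $c_0>0$ such that, for every learner:*

*(a) some oblivious adversary forces $\mathrm{Regret}_{T,S}\ge c_0\sqrt{SNT}$;*

*(b) if $S\ge2$, some adaptive adversary forces $\mathrm{Regret}_{T,S}\ge c_0\sqrt{SNT\Lambda}$.*

*Proof.* Part (a) is known. Auer et al. (2002, Theorem 5.1) give a distribution over gain sequences of length $n$ on which every learner has expected regret at least $\frac1{20}\min\{\sqrt{Nn},n\}$ against the best arm. Concatenate $S$ independent copies with $n=\lfloor T/S\rfloor\ge N$.

If $T/(SN)\le e^{11}$, part (b) follows from (a). Otherwise $n=\lfloor T/S\rfloor$ satisfies $n/m\ge T/(2SN)\ge e^{10}$. Concatenate $\lfloor S/2\rfloor$ independent copies of Lemma 4.1, and set all remaining gains to zero. The lemma applies to each block conditionally on the earlier blocks, so the expected regret is $\Omega(\sqrt{SNT\Lambda})$.

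To remove the adversary's randomness, generate each sign by thresholding a uniform variable drawn before play. For some values of these variables and of the hypotheses, the conditional expected regret is at least its average. Fixing those values gives a deterministic adaptive adversary and a deterministic comparator with at most $S$ segments. $\square$

## 5 Removing the Logarithm against Oblivious Adversaries

In Framework 1, an arm can lag by about $\eta B$, which is of order $\eta\sqrt N\Lambda$. We would like to move a newly good arm directly to lag $\eta\sqrt N$. Such a move raises the potential, so we first require the arm to earn that amount for the learner in a trial.

### 5.1 Perturbed Leader with Trials

Use the density (4) and the parameters
$$
\eta=\sqrt{T/S},\qquad \lambda=\sqrt{SN/T}\le1,\qquad h=8\eta/\sqrt N .
$$
To *lift* arm $j$ in state $G$ is to replace $G_j$ by $\max\{G_j,\ \max_iG_i-\eta\sqrt N\}$. We count this as a lift even if $G_j$ does not change.

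> **Framework 2: FTPL with trials.** Set $\hat G_0=0$. Initially no arm is on trial. In round $t$, draw independently:
>
> - the perturbed leader $a_t\sim p_t=p(\hat G_{t-1})$;
> - a label $J_t$, equal to $0$ with probability $1/2$ and to each $j\in[N]$ with probability $1/(2N)$;
> - a fair coin;
> - a bit $b_t$ with $\mathbb P(b_t=1)=\lambda$.
>
> If $J_t=0$, play $a_t$, then resample and update as in Framework 1. If $J_t=j\ge1$:
>
> 1. **Opening.** If $j$ is not on trial and $b_t=1$, put it on trial with score $0$.
> 2. **Play.** If $j$ is not on trial, play $a_t$. If it is, then on heads play $j$ and add $g_{t,j}$ to its score; on tails play $a_t$ and add $-g_{t,a_t}$.
> 3. **Closing.** If the score of $j$ is negative, end its trial. If the score is at least $h$, end its trial and lift $j$.
>
> Apart from the lift, a round with $J_t\ge1$ leaves $\hat G$ unchanged.

For every round with $J_t=j\ge1$, define $X_t=g_{t,j}$ on heads and $X_t=-g_{t,a_t}$ on tails, whether or not $j$ is on trial. Let $\mathcal F_t$ contain all the randomness of the first $t$ rounds. Then $|X_t|\le1$ and
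$$
\mathbb E[X_t\mid\mathcal F_{t-1},J_t=j,b_t]=\tfrac12\big(g_{t,j}-\langle p_t,g_t\rangle\big).\tag{7}
$$

A lift of $j$ increases $\max_i(G_i+\eta Z_i)$ by at most $\eta(Z_j-\sqrt N)_+$. Lemma 3.3 therefore gives two facts:
$$
\text{a lift raises each }V_k\text{ by at most }h/2,\qquad\text{and just after a lift of }k,\ \ V_k\le6\eta\sqrt N .\tag{8}
$$

### 5.2 Regret Analysis

The next lemma is the only step that uses obliviousness. It rests on a counting fact. A path with steps of size at most one that climbs to height $h+m$ has at least $m+1$ starting points from which a trial would succeed, however the path oscillates.

**Lemma 5.1 (Regret before the First Lift).** *Let the adversary be oblivious. Fix an interval $[s,e]$ and an arm $k$. Let $\sigma$ be the first round of the interval in which $k$ is lifted, with $\sigma=e$ if there is none. Then*
$$
\mathbb E\sum_{t=s}^{\sigma}\big(g_{t,k}-\langle p_t,g_t\rangle\big)\le4N\Big(h+\frac1\lambda\Big).
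$$

*Proof.* Let $Y_t$ be the sum of $X_u$ over the rounds $u\in[s,t]$ with $J_u=k$, and let $Y_{s-1}=0$. The event $\{t\le\sigma\}$ belongs to $\mathcal F_{t-1}$. By (7), the left side equals $4N\,\mathbb EY_\sigma$.

Condition on all the underlying randomness (perturbations, labels, coins and bits), except the bits $b_t$ with $t\ge s$ and $J_t=k$. These bits remain independent with mean $\lambda$.

Consider the modified run that omits all lifts of $k$ from round $s$ on. In that run, rounds labelled $k$ affect neither $\hat G$ nor the trials of the other arms. They do not affect future gains either, because the adversary is oblivious. So the path $Y$ of the modified run is determined by the conditioning. It agrees with the true path through round $\sigma$, and we use it from now on.

Fix an integer $m\ge0$, and suppose the path reaches $h+m$ within $[s,e]$. Let $\tau$ be the first round with $Y_\tau\ge h+m$. For $l=0,\dots,m$, let $u_l$ be the last round $u\in[s,\tau]$ with $Y_{u-1}\le l$. Then
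$$
Y_v>l\ge Y_{u_l-1}\quad\text{for }u_l\le v\le\tau,\qquad Y_\tau-Y_{u_l-1}\ge h .\tag{9}
$$
The path moves in round $u_l$, so $J_{u_l}=k$. Also $Y_{u_l}\in(l,l+1]$, so the rounds $u_0,\dots,u_m$ are distinct.

Suppose that $b_{u_l}=1$ and that $k$ has not been lifted in $[s,u_l)$. Then $k$ is on trial in round $u_l$ of the true run. Its score before that round is nonnegative, whether the trial is new or already running. By (9), the trial does not fail, and it succeeds by round $\tau$. Hence $\sigma>\tau$ has conditional probability at most $(1-\lambda)^{m+1}$.

The event $Y_\sigma\ge h+m+1$ requires that $\tau$ exists and that $\sigma>\tau$, because $Y_\tau<h+m+1$. Therefore
$$
\mathbb EY_\sigma\le h+1+\sum_{m\ge0}(1-\lambda)^{m+1}=h+\frac1\lambda.\qquad\square
$$

**Theorem 5.2 (Regret Bound for Oblivious Adversaries).** *Framework 2 satisfies $\mathrm{Regret}_{T,S}\le77\sqrt{SNT}$ against every oblivious adversary.*

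*Proof.* Fix a comparator. Put $r_t=g_{t,k_t}-\langle p_t,g_t\rangle$ and $\delta=d+N/M$, and let $Q$ be the total number of lifts.

*Gain from the trials.* Condition on $\mathcal F_{t-1}$, $J_t$ and $b_t$. These determine whether round $t$ is used for a trial. If it is not, $g_{t,i_t}-\langle p_t,g_t\rangle$ has mean zero. If it is, this difference has the same mean as $X_t$, by (7). So the expected sum of these differences equals the expected sum of the final scores of all trials, including unfinished ones.

Every final score is at least $-1$, and it is at least $h$ if the trial ends in a lift. The expected number of trials is at most $\lambda T/2$. Hence
$$
\mathbb E\sum_{t=1}^T\big(g_{t,i_t}-\langle p_t,g_t\rangle\big)\ge h\,\mathbb EQ-\frac{\lambda T}2 .\tag{10}
$$

*Regret of the perturbed leader.* Take a segment $[s,e]$ on which the comparator plays $k$, and define $\sigma$ as in Lemma 5.1. For $t\in[s,e]$, Lemma 2.1 and (8) give
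$$
\mathbb E\big[V_k(\hat G_t)-V_k(\hat G_{t-1})\mid\mathcal F_{t-1}\big]\le\frac{\delta-r_t}2+\frac h2\,\mathbb P(\text{a lift occurs in round }t\mid\mathcal F_{t-1}).
$$
Multiply by $2\cdot\mathbf 1\{t>\sigma\}$, which is $\mathcal F_{t-1}$-measurable, and sum over the segment. On $\{\sigma<e\}$ we have $V_k(\hat G_\sigma)\le6\eta\sqrt N$ by (8), and $V_k(\hat G_e)\ge0$ always. Thus
$$
\mathbb E\sum_{t=\sigma+1}^er_t\le12\eta\sqrt N+(e-s+1)\delta+h\,\mathbb E[\text{number of lifts in }[s,e]] .
$$
Add Lemma 5.1, use $4Nh=32\eta\sqrt N$, and sum over the segments:
$$
\mathbb E\sum_{t=1}^Tr_t\le S\Big(44\eta\sqrt N+\frac{4N}\lambda\Big)+T\delta+h\,\mathbb EQ .\tag{11}
$$

Subtracting (10) from (11) cancels the cost of the lifts. By Theorem 3.4, $T\delta\le28\sqrt{SNT}$. The regret is therefore at most $(44+4+28+\frac12)\sqrt{SNT}$. $\square$

Theorems 3.5, 4.2 and 5.2 together give the minimax rates.

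**Corollary 5.3 (Minimax Switching Regret).** *For all $N\ge2$, $S\ge2$ and $T\ge SN$, the minimax value of $\mathrm{Regret}_{T,S}$ is*
$$
\Theta\big(\sqrt{SNT}\big)\ \text{ for oblivious adversaries},\qquad \Theta\Big(\sqrt{SNT\log\tfrac{eT}{SN}}\Big)\ \text{ for adaptive adversaries},
$$
*with absolute constants.*

## 6 Conclusion and Future Work

Bounded support, combined with capped resampling, keeps every arm within a fixed distance of the leader. This makes FTPL a tracking algorithm, and with a suitable density it is minimax optimal against adaptive adversaries. Oblivious adversaries are weaker by a factor of order $\sqrt\Lambda$, even when $S$ is known.

Our optimal algorithm for oblivious adversaries needs trials. We do not know whether Framework 1 alone can reach $O(\sqrt{SNT})$ with some perturbation.

Both algorithms are tuned with $S$. For oblivious adversaries, it would be interesting to know whether one algorithm can attain $O(\sqrt{SNT})$ for all $S$ with no logarithmic loss.

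Finally, Framework 1 accesses the arms only through a maximization. This suggests studying bounded support as a route to efficient tracking in combinatorial bandits.

## Appendix A Proofs

### A.1 Proof of Proposition 2.2

Since $\nabla\tilde\Phi$ lies in the simplex, it depends only on $y=\hat G_1-\hat G_2$. Let $q(y)$ be the probability of arm 2. A differentiable convex function has a continuous monotone gradient, so $q$ is continuous and nonincreasing. Relabel the arms so that $q(0)\ge1/2$.

Put $m=\lfloor T/11\rfloor\ge2$ and
$$
\bar y=\sup\{y:q(y)\ge1/2\},\qquad y^*=\sup\{y:q(y)\ge1/m\}.
$$
Then $0\le\bar y\le y^*\le\infty$.

The adversary can compute $y$ from the past actions. In the first $10m$ rounds, arm 1 has gain $0$. Arm 2 has gain $-\min\{1,(y^*-y)q(y)\}$ if $y<y^*$, and gain $-1$ otherwise. Thus $y$ never decreases in these rounds, and it cannot pass $y^*$ without landing on it. In the remaining rounds the gain vector is $(-1,0)$. The comparator that switches after round $10m$ has total gain $0$.

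Suppose $\bar y\ge2m$. Before each of the first $m$ rounds we have $y\le2m-2$. In these rounds arm 2 has gain $-1$ and probability at least $1/2$, so the regret is at least $m/2$.

Suppose instead that $\bar y<2m$. In the first phase, the successive values of $y$ form a deterministic sequence. Until this sequence reaches $\bar y+m$, it stays at or below $y^*$, because a pull at a finite $y^*$ adds exactly $m$.

Each such value is held for a geometric time with mean $1/q(y)\le m$. The next increment equals this mean, except for at most one shortened step that lands on $y^*$. The increments needed to reach $\bar y+m$ sum to at most $\bar y+2m\le4m$, so the expected time needed is at most $5m$. By Markov's inequality, $y\ge\bar y+m$ after round $10m$ with probability at least $1/2$.

In the second phase, as long as $y>\bar y$, arm 1 has probability above $1/2$ and $y$ falls by less than $2$ per round. On the event above, this lasts at least $m/2$ rounds. The regret is therefore at least $\frac12\cdot\frac m2\cdot\frac12=m/8$. $\square$

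### A.2 Proof of Lemma 3.3

We have $B\ge2\sqrt N$. The integral of $e^{-z/\sqrt N}(1+z)^{-3}$ over $[0,B]$ lies between $3/(8e)$ and $1/2$, so $2\le c\le8$. Hence
$$
f(B)\le8B^{-3}e^{-B/\sqrt N}\le N^{-3/2}\cdot\frac NM=\frac1{M\sqrt N}.
$$

Next, $1-F(z)\le4(1+z)^{-2}$, which gives $\mathbb E(Z_1-\sqrt N)_+\le4/\sqrt N$. It follows that
$$
\mathbb E\max_{i\le N}Z_i\le\sqrt N+N\,\mathbb E(Z_1-\sqrt N)_+\le5\sqrt N .
$$

For $1\le y\le\sqrt N$, integrating the density over $1+z\in[y,2y]$ gives
$$
\mathbb P(1+Z_1\ge y)\ge2e^{-2}\cdot\frac3{8y^2}\ge\frac1{10y^2}.
$$
Therefore, for $\nu\le N$,
$$
\mathbb E\frac1{1+\max_{i\le\nu}Z_i}=\int_0^1\mathbb P\Big(1+\max_{i\le\nu}Z_i<\frac1u\Big)\,du\le\frac1{\sqrt N}+\int_0^\infty e^{-\nu u^2/10}\,du\le\frac4{\sqrt\nu}.\qquad\square
$$
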